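\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Few-Step Stochastic Interpolants\\ Have Intractable Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computational obstruction to few-step generation is established for stochastic interpolants whose design does not depend on the target. The base density, the interpolant function, the latent noise and the sampler are arbitrary, up to polynomial bounds on dimensions and magnitudes. Suppose that, for data with $d$ bits, a velocity and a denoiser of inverse-polynomial accuracy suffice to sample in $d^{1-\alpha}$ rounds of parallel evaluations. We prove that, if the learning with errors problem is hard, there is a conditional target with a polynomial-size autoregressive model on which no polynomial-size network approximates these fields to a certain inverse-polynomial accuracy. The result is a circuit lower bound, and the network may use the code of the autoregressive model in any way. Under a stronger assumption on hash functions, one target defeats every design, and the hardness begins within a constant factor of the accuracy that the sampler requires. The exponent is optimal, because $d$ rounds can be achieved with polynomial-size fields. Independence from the target is also needed, because rectification achieves one round. The proof shows that a fast sampler forces the velocity to decode tree codes, and turns the decoder into an attack on a correlation-intractable hash function.
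\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

The stochastic interpolants of Albergo, Boffi and Vanden-Eijnden~\cite{ABV}, which extend~\cite{AV,Lipman,Liu}, connect a base sample $x_0$ to a data point $x_1$ through
\begin{equation}
\label{eq:interp}
x_t=I(t,x_0,x_1)+\gamma(t)z,\qquad z\sim\mathsf N(0,\mathit{Id}).
\end{equation}
The velocity $b(t,x)=\EE[\dot x_t\mid x_t=x]$ and the denoiser $\eta_z(t,x)=\EE[z\mid x_t=x]$ are learned by least squares, and a sampler then evaluates them repeatedly. What distinguishes the framework from diffusion models is its freedom: any base is allowed, and $I$ may be nonlinear.

One would like to spend this freedom on reducing the number of sampling steps. Established few-step methods such as rectification, distillation and consistency training~\cite{Liu,SalimansHo,Consistency} use a model of the target to train another model, or to train itself. A single well-chosen interpolant that gave few-step generation by plain regression would make this unnecessary.

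Such an interpolant would need two properties. Accurate fields should allow sampling in few rounds. The fields should also be computable by a network of reasonable size, at least when the target already has an efficient generative model. Counting steps addresses only the first property, since a design might save steps by making each one exponentially expensive. Our main result is that this is unavoidable.
\begin{quote}
\emph{Under a standard cryptographic assumption, every fixed interpolant that samples polynomially faster than autoregression has fields of superpolynomial circuit complexity.}
\end{quote}

\subsection{Main contributions and organization}

In Section~\ref{sec:setting} we define \emph{regression schemes}, which include the interpolants~\eqref{eq:interp}, and state the results.
\begin{itemize}[leftmargin=0.2in]
\item If learning with errors (LWE) is hard, no scheme that samples in $d^{1-\alpha}$ rounds has fields that polynomial-size networks can approximate to every inverse-polynomial accuracy (Theorem~\ref{thm:lwe}).
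\item If there are hash functions that are correlation intractable for all sparse relations, a single conditional target is hard for all such schemes, already at a constant fraction of the error that the sampler tolerates (Theorem~\ref{thm:sparse}).
\item A coordinatewise interpolant samples in $d$ rounds with polynomial-size fields, and a coupling computed from the target samples in one (Proposition~\ref{prop:sharp}).
\end{itemize}
In Section~\ref{sec:structure} we show, with no complexity assumption, that the field of a fast scheme is sensitive to individual strings deep inside a random tree code. In Section~\ref{sec:reduction} we use a network for the field to find these strings, and explain why this breaks a hash function. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Related work}

\paragraph{Query and round complexity.}
The closest results are lower bounds for a fixed corruption process. Xun and Price~\cite{XunPrice} prove that Gaussian diffusion needs $\widetilde\Omega(\sqrt d)$ score queries, Kou and Wang~\cite{KouWang} treat parallel rounds, and Chen and Wang~\cite{ChenWang} compare masked, uniform and Gaussian diffusion. Anari, Gao and Rubinstein~\cite{AGR} prove that conditional marginals require $\widetilde\Omega(d^{1/3})$ rounds, and observe that prefix conditionals require $\widetilde\Omega(d)$. In the other direction, $\widetilde O(\sqrt d)$ rounds suffice with conditional marginals or Gaussian denoisers~\cite{Auto}. We borrow the use of random affine subspaces from~\cite{AGR}. From~\cite{XunPrice} we borrow the idea of an accurate field that withholds information unless a likelihood ratio is large. These works treat the field as an oracle. Our theorems range over all corruption processes and bound the size of the circuit that computes the field.

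\paragraph{Obstructions to one-step flows.}
Tsimpos, Sharp and Marzouk~\cite{TSM} show that independent endpoints are incompatible with exactly straight flows for well-separated modes. H\"oppe et al.~\cite{Hoppe} show that the closed-form flow of an empirical distribution is a poor teacher for rectification. We assume nothing about straightness, and the sampler need not integrate a differential equation.

\paragraph{Hardness of denoising.}
Gupta et al.~\cite{Gupta} derive the hardness of posterior sampling with a diffusion prior from one-way functions. Computational barriers for particular denoisers are studied in~\cite{Ghio,MontanariVu}. In those settings the noise is known, and a hard problem can be built around it. Here we know only that the noise admits a fast sampler.

\paragraph{Cryptographic and probabilistic tools.}
Correlation intractability was introduced in~\cite{CGH}, and we rely on the constructions of~\cite{CCRR,CCH,PS}. Our decoder uses the Goldreich--Levin algorithm~\cite{GL,KM}. The analysis along a planted path follows the size-biasing method for branching processes~\cite{LPP}. That a dip in the path metric makes a tree code expensive to decode is classical for sequential decoders~\cite{JB}.

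\subsection{Notation}

All objects are indexed by $d$, which is taken large. A quantity is \emph{polynomial} if it is at most $d^{O(1)}$, \emph{noticeable} if it is at least $d^{-O(1)}$, and \emph{negligible} if it is $d^{-\omega(1)}$. A \emph{target} is a probability distribution on $\{0,1\}^d=\FF_2^d$. It is \emph{affine} if it is uniform on an affine subspace. Circuits are Boolean and nonuniform, $|\cdot|$ is the Euclidean norm, and logarithms are in base two.

\section{Setting and main results}
\label{sec:setting}

\subsection{Definitions and assumptions}

\begin{definition}[Regression scheme]
\label{def:scheme}
A \emph{regression scheme} is a Markov kernel that turns $x\in\{0,1\}^d$ into an observation $y$, in a standard Borel space, and a label $f\in\RR^D$. We require, for some constant $c$, that $D\le d^c$ and that $\max_x\EE[|f|^2\one\{|f|>d^c\}\mid x]$ be negligible. When $x\sim p$, we write $P_p$ for the law of $y$ and call
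\[
F_p(y)=\EE[f\mid y]
\]
the \emph{field} of $p$. The norm of $L^2(P_p)$ is denoted by $\|\cdot\|_p$.
\end{definition}

To view~\eqref{eq:interp} as a scheme, let $x_1$ be any fixed, possibly random, embedding of $x$ in Euclidean space. For example, adding Gaussian noise of standard deviation $1/\log d$ gives a smooth positive density of the kind assumed in~\cite{ABV}. Draw $x_0$ from any base, or from any fixed conditional law given $x_1$. Draw $t$ from any law, and set
\[
y=(t,x_t),\qquad f=\big(\partial_tI(t,x_0,x_1)+\dot\gamma(t)z,\ z\big).
\]
Then $F_p=(b,\eta_z)$, and $\frac12\|\hat F-F_p\|_p^2$ is the excess value of the quadratic objectives of~\cite{ABV}. The tail condition holds when $f$ is sub-Gaussian at a polynomial scale, as it is for the usual designs once $t$ is kept away from the singularities of $\dot\gamma$. Matrix schedules, auxiliary coordinates, non-Gaussian latent variables and masking are also covered. The kernel need not be efficiently computable.

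\begin{definition}[Sampling in $R$ rounds]
\label{def:sampler}
A scheme \emph{samples a class of targets in $R$ rounds with tolerance $\eps$} if, for some constant $c$ and all large $d$, we have $\eps\ge d^{-c}$ and there is a randomized procedure with the following properties.
\begin{enumerate}[leftmargin=0.25in]
\item It evaluates a given function $\hat F$ at no more than $d^c$ points. These come in $R$ batches, each chosen using the answers to the earlier ones.
\item For every $p$ in the class and every measurable $\hat F$ with $\|\hat F-F_p\|_p\le\eps$, its output lies in the support of $p$ with probability at least $d^{-c}$.
\end{enumerate}
\end{definition}

This asks much less than the usual guarantees in total variation or $\mathsf{KL}$ divergence under $L^2$ error. The procedure may perform unlimited computation between rounds.

We measure the cost of the field in conditional generation, where the network also receives a prompt. As usual, the prompt is an input of the network and is not read by the kernel or the sampler.

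\begin{definition}[Models and networks]
\label{def:model}
A \emph{conditional autoregressive model} consists of a law on prompts $\pi$ of polynomial length, a target $p_\pi$ for each prompt, and a polynomial-size circuit that computes, from $\pi$ and any bit string, the probability that a sample of $p_\pi$ begins with that string. A \emph{polynomial-size network} is a measurable map $N(y,\pi)\in\RR^D$ such that $\pi\mapsto N(y,\pi)$ has a circuit of polynomial size, uniformly in $y$. Its \emph{error} is
\[
\big(\EE_\pi\|N(\cdot,\pi)-F_{p_\pi}\|_{p_\pi}^2\big)^{1/2}.
\]
A scheme is \emph{tractable} if, for every conditional autoregressive model and every constant $C$, some polynomial-size network has error at most $d^{-C}$ for all large $d$.
\end{definition}

Every neural network with polynomially many units and bits of precision is a network in this sense, however its weights were obtained.

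We use one of two assumptions. In both, a \emph{hash family} is a family $H_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$, with a random key $\kappa$, that can be evaluated in time polynomial in $\lambda$. An \emph{adversary} is a circuit of size polynomial in $\lambda$ that receives $\kappa$.

\begin{assumption}[Correlation intractability for small circuits]
\label{as:small}
For every constant $c'$ there is a hash family such that, for every sequence of circuits $\phi:\{0,1\}^\lambda\to\{0,1\}^\lambda$ of size at most $\lambda^{c'}$, every adversary has negligible probability of finding $u$ with $H_\kappa(u)=\phi(u)$.
\end{assumption}

Peikert and Shiehian~\cite{PS}, building on~\cite{CCH}, proved that Assumption~\ref{as:small} holds if LWE~\cite{Regev} with polynomial modulus is hard for polynomial-size circuits. In lattice dimension $k$ their output has $O(k\log k)$ bits. To obtain the form above, take $k=\lfloor\sqrt\lambda\rfloor$ and pad the output with zeros.

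\begin{assumption}[Correlation intractability for sparse relations]
\label{as:sparse}
There is a hash family with the following property. For every sequence of relations $\mathcal R\subset\{0,1\}^\lambda\times\{0,1\}^\lambda$ for which $\max_u2^{-\lambda}\#\{u':(u,u')\in\mathcal R\}$ is negligible, every adversary has negligible probability of finding $u$ with $(u,H_\kappa(u))\in\mathcal R$.
\end{assumption}

This second assumption is stronger and is not known to follow from LWE. Families of this kind are constructed in~\cite{CCRR} from encryption with a strong form of key-dependent message security.

\subsection{Hardness of few-step fields}

\begin{theorem}[Few rounds exclude tractability]
\label{thm:lwe}
Suppose that Assumption~\ref{as:small} holds, as it does if LWE is hard. Let $\alpha\in(0,1)$. A regression scheme that samples affine targets in at most $d^{1-\alpha}$ rounds is not tractable.
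\end{theorem}

The proof is given in Appendix~\ref{app:lwe}. The theorem also excludes any polynomial-time training algorithm that reaches every inverse-polynomial accuracy, even one that is given the code of an exact autoregressive model of the target. Such an algorithm, followed by an evaluation of the network that it returns, would be a network whose prompt is that code.

The accuracy at which Theorem~\ref{thm:lwe} gives hardness is an inverse polynomial that may be much smaller than the tolerance of the sampler. The next result reduces this gap to a constant factor.

\begin{theorem}[One target, at the accuracy of the sampler]
\label{thm:sparse}
Suppose that Assumption~\ref{as:sparse} holds, and let $\alpha\in(0,1)$. There is a conditional autoregressive model with the following property. For every regression scheme that samples its targets $p_\pi$ in at most $d^{1-\alpha}$ rounds with tolerance $\eps$, there is a constant $C$ such that every polynomial-size network has error larger than $\eps/C$ for all large $d$.
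\end{theorem}

The proof is given in Appendix~\ref{app:sparse}. The constant $C$ depends only on $\alpha$ and on the exponents in Definitions~\ref{def:scheme} and~\ref{def:sampler}.

\begin{remark}[Tuning]
Theorem~\ref{thm:lwe} also applies when the interpolant is selected for each target from a list of polynomial length. Choosing a random member of the list and including its index in $y$ defines a single scheme, whose sampler guesses the right index.
\end{remark}

\subsection{Sharpness}

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item There is a tractable interpolant with a Gaussian base that samples every target in $d$ rounds, with total variation error at most $\|\hat b-b\|_p$.
\item For every conditional autoregressive model there is a coupling of the Gaussian with $p_\pi$, depending on $\pi$, such that the velocity of the linear interpolant at $t=0$ has polynomial-size networks of negligible error. One evaluation of an $\eps$-accurate velocity gives a sample with total variation error at most $4\eps^2$.
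\end{enumerate}
\end{proposition}

Both constructions are standard, and we recall them in Appendix~\ref{app:sharp}. With Theorem~\ref{thm:lwe}, they show that the best number of rounds for a tractable fixed design is $d^{1-o(1)}$, whereas rectification needs one.

\begin{remark}[Fast schemes exist]
The hypothesis of Theorem~\ref{thm:lwe} can be met in one round by isolation~\cite{VV}. Draw $k$ uniformly from $\{0,\dots,d\}$, a uniform $d\times d$ binary matrix $A$, and a uniform vector $e$ whose first $k$ entries vanish. Let $y=(A,Ax+e)$. Let $f$ consist of $d+1$ slots, with $(1,x)$ in slot $k$ and zeros elsewhere. Slot $k$ of $F_p(A,s)$ equals
\[
S^{-1}2^k\sum_xp(x)\,\one\{Ax+s\text{ begins with $k$ zeros}\}\,(1,x),
\]
where $S/(d+1)$ is the density of $y$ with respect to the uniform law. Slot $0$ shows that $S\ge1$, so an accurate field is also accurate at a uniform query, where $S$ has mean $d+1$. If $p$ is affine of dimension $k$, then with probability at least $1/4$ slot $k$ equals $S^{-1}(1,x)$ for a single point $x$ of the support, and $x$ can be read off. Here the field of an affine target can be computed by Gaussian elimination, so the hard target has to be nonlinear.
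\end{remark}

\section{The structure of fast schemes}
\label{sec:structure}

Fix a scheme and $\alpha\in(0,1)$. Projecting $f$ onto the ball of radius $d^c$ changes every field negligibly. After this projection and a rescaling we may assume that $|f|\le1$ and that networks take values in the unit ball. We enlarge $c$ so that the bounds of Definitions~\ref{def:scheme} and~\ref{def:sampler} still hold, with a common exponent.

\subsection{Layered targets}

Set
\[
\lambda=\lfloor d^{\alpha/5}\rfloor,\qquad w=\lambda^2,\qquad m=4w^2,\qquad n=\lfloor d/m\rfloor .
\]
Then $d^{1-\alpha}=o(n)$. Our targets are uniform on the last $d-nm$ bits. We let the kernel draw those bits and write $x=(x^1,\dots,x^n)$ in blocks of $m$ bits. A \emph{node} of depth $j$ is a sequence of $j$ blocks, such as the prefix $x^{\le j}$.

Draw independent geometric variables $g_1,\dots,g_n$ with $\PP(g_l=k)=w^{-1}(1-w^{-1})^k$ for $k\ge0$. The \emph{profile} is
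\begin{equation}
\label{eq:profile}
K_0=0,\qquad K_l=2lw^2+\min(g_l,w^2),\qquad k_l=K_l-K_{l-1}\in[w^2,3w^2].
\end{equation}
\emph{Layer $l$} consists of the $k_l$ constraints
\begin{equation}
\label{eq:layer}
A_lx^{\le l}+e_l=h_l(x^{<l}).
\end{equation}
Here $A_l$ is uniform among binary $k_l\times lm$ matrices whose last $m$ columns have full row rank, and the offset $e_l$ is uniform. Given the profile, these are independent of each other, of $h_l$ and of the earlier layers. The function $h_l$ is zero for affine targets and will later be a hash function. It is regarded as part of layer $l$.

A node of depth $j$ \emph{survives} if it satisfies layers $1,\dots,j$. Let $p_j$ be uniform on the strings whose prefix of depth $j$ survives. Thus $p_0$ is uniform, and $p=p_n$ is the target. Under $p_j$, each block is uniform on an affine subspace given the earlier blocks, so prefix probabilities can be computed by Gaussian elimination.

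For each $y$, fix a version $\mu=\mu_y$ of the posterior of $x$ under the uniform prior, and a version of $\EE[f\mid x,y]$ in the unit ball. For a node $v$ of depth $j$, let $\mu(v)$ be the mass of the strings that extend $v$, and let $\bar f(v)$ be the $\mu$-average of the label over them. The \emph{weight} of $v$ is
\[
W(v)=2^{K_j}\mu(v).
\]
For any target $q$, write $Z_q=dP_q/dP_{p_0}=\sum_x\mu(x)q(x)/p_0(x)$, and abbreviate $Z_j=Z_{p_j}$ and $F=F_{p_n}$. By Bayes' rule,
\begin{equation}
\label{eq:bayes}
Z_j=\sum_vW(v),\qquad Z_jF_{p_j}=\sum_vW(v)\bar f(v),
\end{equation}
where the sums run over surviving nodes of depth $j$. We set $F_q=0$ where $Z_q=0$.

Let $\PP$ be the joint law of the profile, the layers, $x\sim p_n$ and $(y,f)$. Let $\PP_a$ be the same law with $x\sim p_a$, so that $y$ carries no information about the layers beyond $a$. Let $\cG_a$ be generated by $y$, the profile and the layers up to $a$, with $\cG_a=\cG_n$ for $a>n$.

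\subsection{Fields that ignore deep layers}

Set $\zeta=d^{-2c-2}$ and $B=4(n+1)^2/\zeta$. Call level $j$ a \emph{jump} if $j=0$ or $Z_j>B^2Z_{j-1}$, and let $\tau=\tau(y)$ be the last jump. A jump is evidence that $y$ was produced with knowledge of layer $j$. A sampler is unlikely to cause one at a layer that it has not yet seen. A field that looks only a bounded number of layers past $\tau$ therefore reveals the target too slowly, and so it cannot be accurate.

\begin{proposition}
\label{prop:lazy}
Suppose that the scheme samples the layered targets in at most $d^{1-\alpha}$ rounds with tolerance $\eps$, and let $\Delta$ be a constant. For $0\le a\le n$, let $\hat F_a$ be any $\cG_{a+\Delta}$-measurable function with values in the unit ball. Then, for large $d$,
\[
\EE|F-\hat F_\tau|^2\ge\eps^2/2 .
\]
\end{proposition}

The proof is given in Appendix~\ref{app:lazy}.

\subsection{Deep nodes that matter}

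Proposition~\ref{prop:lazy} says that $F$ depends on layers about which $y$ knows almost nothing. Nodes of small weight cannot cause this dependence, because their contributions average out. Nodes of very large weight cannot either, because they rarely survive. Some deep nodes must therefore have weight comparable to the total. The random profile then forces the weight to dip on the way to such a node.

\begin{proposition}
\label{prop:critical}
Suppose that the scheme samples affine targets in at most $d^{1-\alpha}$ rounds, and take all $h_l=0$. There are a polynomial $L$ and, for each large $d$, levels $a<i<j$ with the following property. Let $q$ be obtained from $p$ by redrawing layers $a+1,\dots,n$ independently. Then the event $\cE$ on which
\begin{gather}
W(x^{\le l})\le LZ_a\quad(a<l\le j),\qquad W(x^{\le j})\ge Z_a/L,\label{eq:E1}\\
Z_a/L\le Z_q\le LZ_a,\qquad |\bar f(x^{\le j})-F_q|\ge1/L,\label{eq:E2}\\
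W(x^{\le i})\le2^{-\lambda}Z_a\label{eq:E3}
\end{gather}
has probability at least $1/L$.
\end{proposition}

The proof is given in Appendix~\ref{app:critical}. The event $\cE$ depends only on $x$, $q$ and $\cG_a$. We are therefore free to modify the deeper layers of $p$.

\section{From fields to hash correlations}
\label{sec:reduction}

Fix $a,i,j,L$ and $q$ as in Proposition~\ref{prop:critical}. Extend $A_i$ by a matrix $U$ with $\lambda$ rows, chosen uniformly subject to the last $m$ columns of the extended matrix having full row rank. Let $V$ and $e^\circ$ be the first $\lambda$ rows of $A_{i+1}$ and $e_{i+1}$. We modify $p_j$ in two ways, each of which replaces the constraints $Vx^{\le i+1}+e^\circ=0$:
\begin{align*}
&\text{the \emph{hashed} target $p^H$ imposes}&Vx^{\le i+1}+e^\circ&=H_\kappa(Ux^{\le i}),\\
&\text{the \emph{exchanged} target $p^u$ imposes}&Ux^{\le i}&=u .
\end{align*}
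The key $\kappa$ and the uniform vector $u\in\FF_2^\lambda$ are independent of everything else. Both targets are layered. The first keeps the profile. The second is affine and has $K_i+\lambda$ in place of $K_i$. This multiplies the weights at depth $i$ by $2^\lambda$, which the dip~\eqref{eq:E3} absorbs.

\begin{lemma}[Decoding]
\label{lem:decode}
Suppose that the scheme is tractable, and put $L'=24nL^2$. Let $p^*$ be $p^H$ or $p^u$, draw $x\sim p^*$, and draw $y$ from the kernel. There are randomized circuits of polynomial size, indexed by $y$, that map the descriptions of $q$ and $p^*$ to a nonempty list of nodes. Outside an event of probability $1/(4L)$, the event $\cE$ implies that $Z_{p^*}\le L'Z_a$ and that the list contains $x^{\le j}$.
\end{lemma}

The proof is given in Appendix~\ref{app:decode}. The decoder for $p^u$ gives a small circuit $\phi$ that predicts $Vx^{\le i+1}+e^\circ$ from $u=Ux^{\le i}$. This circuit does not involve the hash function, so the hash family can be chosen afterwards to resist circuits of its size. The decoder for $p^H$ then solves $H_\kappa(u)=\phi(u)$. Since $Z_{p^H}\le L'Z_a$, it still does so with noticeable probability when $y$, and hence $\phi$, is independent of the key. This is the contradiction that proves Theorem~\ref{thm:lwe}.

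\section{Conclusion}
\label{sec:conclusion}

If LWE is hard, the design freedom of stochastic interpolants cannot give a polynomial saving in rounds over autoregression while keeping the fields tractable. A coupling computed from a model of the target can. This gives a complexity-theoretic reason for the use of teachers in few-step generation.

The theorems concern worst-case conditional targets, and they leave room for designs adapted to structured data. They do not cover minibatch couplings or losses that compare several evaluations of the network. We do not know whether the constant-factor accuracy of Theorem~\ref{thm:sparse} follows from LWE alone, or whether the circuit lower bound holds without prompts.

\appendix

\section{Proofs}
\label{app:proofs}

We use the Goldreich--Levin algorithm in the following form~\cite{GL,KM}. Given query access to $\psi:\FF_2^k\to[-1,1]$ and numbers $\theta,\delta>0$, it runs in time polynomial in $k$, $1/\theta$ and $\log(1/\delta)$. It returns at most $4/\theta^2$ characters, which with probability at least $1-\delta$ include every character $\chi$ with $|\EE[\psi\chi]|\ge\theta$. For a node $v$ of depth $j$ we write
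\[
\chi_v(r)=(-1)^{r\cdot(v,1)},\qquad r\in\FF_2^{jm+1}.
\]
These characters are distinct and nontrivial.

\subsection{Estimates along the planted path}

The first lemma holds for any layered target with $k_l\le m$.

\begin{lemma}
\label{lem:pairs}
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item Given the profile and the earlier layers, a node of depth $l$ satisfies layer $l$ with probability $2^{-k_l}$. Two distinct nodes both satisfy it with probability $4^{-k_l}$ if their parents differ. If they have the same parent, this probability lies between $(1-2^{k_l-m})4^{-k_l}$ and $4^{-k_l}$.
\item Under $\PP$, the string $x$ is uniform and $(x,y,f)$ is independent of the profile. For $j\ge a$, the density of $\PP$ with respect to $\PP_a$ on $\cG_j$ is $Z_j/Z_a$. Given $\cG_a$, the law of $x$ is
\[
\nu(x)=2^{K_a}\mu(x)\one\{x^{\le a}\text{ survives}\}/Z_a .
\]
\item Let $v$ have depth $j>a$, let $v^{\le a}$ survive, and let $i$ be the depth of the longest common prefix of $v$ and $x$. Given $x$ and $\cG_a$, the node $v$ survives with probability at most $2^{K_{\max(i,a)}-K_j}$. Consequently
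\begin{equation}
\label{eq:spine}
\EE[Z_j\mid x,\cG_a]\le Z_a+\sum_{a<l\le j}W(x^{\le l}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The uniform offset makes one node satisfy layer $l$ with probability $2^{-k_l}$, independently of $A_l$ and $h_l$. If the parents of $v$ and $v'$ differ, then $A_l(v-v')$ is uniform. If they agree, the second node satisfies the layer exactly when a fixed nonzero vector lies in a uniform subspace of $\FF_2^m$ of codimension $k_l$. This has probability $(2^{m-k_l}-1)/(2^m-1)$, which proves (a).

By (a), $p_j(x)$ is a martingale in $j$, and so is $Z_j(y)$ for every fixed $y$. This gives (b). Given $x$, the layers have their prior law conditioned on the survival of $x$, so (a) also gives the first claim of (c). To obtain~\eqref{eq:spine}, multiply by $W(v)$ and sum over $v$. The nodes with $i\le a$ contribute at most $Z_a$, and those with $i=l>a$ contribute at most $W(x^{\le l})$.
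\end{proof}

Write $W_l=W(x^{\le l})$ and $X_l=\log W_l$. Call a string $x$ \emph{$a$-calm} if
\begin{equation}
\label{eq:calm}
W_l\le B^4\max(Z_a,W_{a+1},\dots,W_{l-1})\qquad\text{for all }l>a .
\end{equation}
The set of $a$-calm strings is determined by $\cG_a$.

\begin{lemma}
\label{lem:ties}
Let $T,\Delta\ge1$ be constants, and fix $a$.
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item Outside an event of probability $(2/\lambda)^T+ne^{-w}$, at most $T$ levels $l>a$ satisfy $X_l\ge\max_{l'>a}X_{l'}-\lambda$. Outside the same event, if $x$ is $a$-calm then $W_l\le B^{4T}Z_a$ for all $l>a$.
\item Outside an event of probability $n(5/\lambda)^{\Delta-1}+ne^{-w}$, no $\Delta$ consecutive terms of $X_1,\dots,X_n$ lie in an interval of length $2\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing the cap $w^2$ in~\eqref{eq:profile} changes the profile with probability at most $ne^{-w}$. Given $(x,y)$, the $X_l$ are then independent shifted geometric variables, with point masses at most $1/w$.

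For (a), order the levels $l>a$ by $X_l$, breaking ties by index. We may assume that there are more than $T$ of them. Condition on the set of the top $T$ levels and on the values at all other levels, and let $s$ be the largest of those values. The top $T$ variables remain independent, each being conditioned to be at least $s$ or to exceed $s$. By lack of memory, each is at most $s+\lambda$ with probability at most $(\lambda+1)/w\le2/\lambda$. This proves the first claim.

If $x$ is $a$-calm, each increase of the running maximum in~\eqref{eq:calm} is by a factor of at most $B^4$. To exceed $B^{4T}Z_a$, it must increase at least $T+1$ times. The last $T+1$ levels at which it increases have $X_l$ within $4T\log B\le\lambda$ of the maximum, contrary to the first claim.

For (b), condition on the first of the $\Delta$ terms. Each of the others lies within $2\lambda$ of it with probability at most $(4\lambda+1)/w\le5/\lambda$.
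\end{proof}

From now on, fix a constant $T\ge1$ such that $(n+1)((2/\lambda)^T+ne^{-w})\le\zeta/2$, and set $M=B^{4T+1}$. Neither depends on $\Delta$.

\begin{lemma}
\label{lem:regular}
With $\PP$-probability at least $1-\zeta$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=0.3in]
\item The string $x$ is $\tau$-calm, and $Z_\tau/M\le Z_n\le MZ_\tau$.
\item There are at most $T+1$ jumps $a$ for which $x$ is $a$-calm.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<j$, Lemma~\ref{lem:pairs}(b) gives $\PP(Z_j<Z_i/B)\le1/B$. Apply also Markov's inequality to~\eqref{eq:spine} with $a=0$, noting that $Z_0=W_0=1$. Outside an event of probability $2(n+1)^2/B=\zeta/2$, we obtain
\begin{equation}
\label{eq:regular}
W_i\le Z_i\le BZ_j\quad(i\le j),\qquad Z_j\le B\max_{i\le j}W_i
\end{equation}
for all $j$. Outside a further event of probability $\zeta/2$, Lemma~\ref{lem:ties}(a) holds for every $a$.

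For $l>\tau$ we have $W_l\le Z_l\le B^2Z_{l-1}\le B^3\max_{i<l}W_i$. Since $W_i\le BZ_\tau$ for $i\le\tau$, the string $x$ is $\tau$-calm. Hence every $W_l$ is at most $B^{4T}Z_\tau$, and~\eqref{eq:regular} gives (a).

If $a\ge1$ is a jump, then
\[
B\max_{i\le a}W_i\ge Z_a>B^2Z_{a-1}\ge B\max_{i<a}W_i .
\]
Thus $W_a=\max_{i\le a}W_i\ge Z_a/B$. If $x$ is also $a$-calm, it follows that $X_a$ is within $\log M\le\lambda$ of $\max_lX_l$. At most $T$ levels $a\ge1$ have this property.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lazy}}
\label{app:lazy}

\begin{proof}
Draw the layered target and run the sampler with the field $y\mapsto\hat F_{\tau(y)}(y)$. Compare this with a simulation that answers a query $y$ in round $k$ by $\hat F_{\tau'}(y)$, where $\tau'$ is the last jump at or before level $(k-1)\Delta$. By induction, the simulated queries of round $k$ depend only on the coins of the sampler, the profile and the first $(k-1)\Delta$ layers.

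For such a query, $Z_j(y)$ is a nonnegative martingale in $j\ge(k-1)\Delta$. The probability of a later jump is therefore at most $n/B^2$. If no query has a later jump, the two runs agree.

Since $R\Delta<n$, the simulated output is independent of layer $n$ given the profile. It satisfies that layer with probability at most $2^{-w^2}$. The sampler thus succeeds with probability at most $d^cn/B^2+2^{-w^2}\le d^{-c}/2$. On the other hand, it succeeds with probability at least $d^{-c}$ for every realization of the layers with $\|\hat F_\tau-F\|_p\le\eps$. These realizations have probability at most $1/2$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:critical}}
\label{app:critical}

\begin{proof}
The constant $\Delta$ is chosen in the last step. Put
\[
\delta=\frac{d^{-2c}}{8M(n+1)},\qquad\theta=\frac{\delta}{8M},\qquad L=\frac{100n}{\delta\theta^2}.
\]

\paragraph{The level $a$.}
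Let $E_a=\{Z_a/M\le Z_n\le MZ_a\}$. Let $\hat F_a$ be the mean of $F$ over the layers beyond $a+\Delta$, drawn from their prior and conditioned on $E_a$. If that event has probability zero, put $\hat F_a=0$. Write $\EE_a$ for expectation under $\PP_a$. Proposition~\ref{prop:lazy}, Lemma~\ref{lem:regular}(a) and Lemma~\ref{lem:pairs}(b) give
\[
\tfrac12d^{-2c}\le4\zeta+M\sum_{a=0}^n\EE_a\big[\one_{E_a}|F-\hat F_a|^2\big].
\]
Some term of the sum is at least $2\delta$. Fix that $a$, and note that $a':=a+\Delta<n$, since otherwise the term vanishes. The integrand is at most $4$, so its conditional expectation given $\cG_a$ is at least $\delta$ on a set $\mathcal B\in\cG_a$ of probability at least $\delta/4$. Conditional means minimize squared error. Hence, on $\mathcal B$,
\begin{equation}
\label{eq:variance}
\EE_a\big[\one_{E_a}|F-G|^2\mid\cG_a\big]\ge\delta\qquad\text{for every $\cG_{a'}$-measurable }G.
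\end{equation}
In the next two steps we condition on a realization of $\cG_a$ in $\mathcal B$.

\paragraph{The reference target.}
Under $\PP_a$, the pair $(Z_n,F)$ has the conditional law of $(Z_q,F_q)$. Take $G$ to be any constant vector with $|G|\le1$. Then~\eqref{eq:variance} shows that, with probability at least $\delta/8$ over $q$,
\begin{equation}
\label{eq:reference}
Z_a/M\le Z_q\le MZ_a,\qquad|F_q-G|\ge\delta/2 .
\end{equation}

\paragraph{Critical strings.}
Call a string in the support of $\nu$ \emph{huge} if $W_l>LZ_a$ for some $l>a$. Call it \emph{light} if it is not huge and $W_l<Z_a/L$ for all $l>a'$. Call the remaining strings \emph{critical}. With $\Lambda_l(x)=2^{K_l-K_a}\one\{x^{\le l}\text{ survives}\}$, we have
\[
Y:=\frac{Z_n}{Z_a}(1,F)=\sum_x\nu(x)\Lambda_n(x)\,(1,\bar f(x)).
\]
We estimate the three parts of this sum under $\PP_a$.

A huge string has a shortest prefix $v$ of depth $l>a$ with $W(v)>LZ_a$. That prefix survives with probability $2^{K_a-K_l}=\nu(v)Z_a/W(v)\le\nu(v)/L$. No such prefix extends another, so the huge part vanishes with probability at least $1-1/L$. The critical part has expected norm at most $2\nu(\mathrm{critical})$.

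Let $\bar Y=(\bar z,\bar s)$ be the conditional mean of the light part given $\cG_{a'}$. It is obtained by replacing $\Lambda_n$ with $\Lambda_{a'}$, and it satisfies $|\bar s|\le\bar z$. Suppose that the longest common prefix of $x$ and $x'$ has depth $l$. By Lemma~\ref{lem:pairs}(a),
\[
\big|\EE_a[\Lambda_n(x)\Lambda_n(x')]-\EE_a[\Lambda_{a'}(x)\Lambda_{a'}(x')]\big|\le
\begin{cases}
0,&l<a',\\
2^{-w^2}2^{K_l-K_a},&l=a',\\
2^{K_l-K_a},&l>a'.
\end{cases}
\]
Multiply by $2\nu(x)\nu(x')$, sum over light pairs, and use $2^{K_l-K_a}\nu(x^{\le l})=W_l/Z_a$. The mean squared distance of the light part from $\bar Y$ is then at most $2(2^{-w^2}L+n/L)\le3n/L$. Altogether,
\[
\PP_a(|Y-\bar Y|>2\theta)\le\frac1L+\frac{3n}{L\theta^2}+\frac{2\nu(\mathrm{critical})}{\theta}\le\frac{\delta}{16}+\frac{2\nu(\mathrm{critical})}{\theta}.
\]
Let $G=\bar s/\bar z$, or $G=0$ if $\bar z=0$. If $E_a$ holds and $|Y-\bar Y|\le2\theta$, then $|F-G|\le4\theta M=\delta/2$. Therefore~\eqref{eq:variance} gives $\delta\le\delta^2/4+\delta/4+8\nu(\mathrm{critical})/\theta$, and so $\nu(\mathrm{critical})\ge\delta\theta/16$.

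\paragraph{The dip.}
Under $\PP$, the string $x$ has conditional law $\nu$ and is conditionally independent of $q$. If it is critical, then~\eqref{eq:E1} holds for some $j>a+\Delta$. Apply~\eqref{eq:reference} with $G=\bar f(x^{\le j})$ for the first such $j$. We find that~\eqref{eq:E1} and~\eqref{eq:E2} hold for some $j>a+\Delta$ with probability at least $\delta^3\theta/512$.

This bound is noticeable and does not depend on $\Delta$. Choose $\Delta$ so that the exceptional event of Lemma~\ref{lem:ties}(b) has at most half that probability. Outside this event, the terms $X_{j-\Delta},\dots,X_{j-1}$ do not all lie in $[\log Z_a-\lambda,\log Z_a+\log L]$. By~\eqref{eq:E1}, one of them lies below this interval, which is~\eqref{eq:E3}. Fixing $i$ and $j$ costs a factor of at most $n^2$. Enlarging $L$ only weakens~\eqref{eq:E1} and~\eqref{eq:E2}, so we can make the probability at least $1/L$.
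\end{proof}

\subsection{Proof of Lemma~\ref{lem:decode}}
\label{app:decode}

\begin{proof}
Averaging $p^*$ over its layers beyond $a$ gives $p_a$. Hence $(x,q,\cG_a)$ has the same law as in Proposition~\ref{prop:critical}. On $\cE$, the weights of the prefixes of $x$ at depths $a+1,\dots,j$, computed with the profile of $p^*$, are at most $LZ_a$. For $p^u$ this uses~\eqref{eq:E3}. By~\eqref{eq:spine} and Markov's inequality,
\[
\Pr(\cE,\ Z_{p^*}>L'Z_a)\le2nL/L'=1/(12L).
\]

\paragraph{Perturbing the target.}
For $r\in\FF_2^{jm+1}$, let $p^*_r(x)=p^*(x)(1+\chi_{x^{\le j}}(r))$. This adds one constraint to layer $j$. The new constraint preserves full row rank on block $j$ for all but a fraction $2^{-w^2}$ of the vectors $r$. For the exceptional vectors, set $p^*_r=p^*$. Let $\beta$ be the largest power of two that is at most $(100L^5L'^2)^{-1}$, and define
\[
q_r=(1-\beta)q+\beta p^*_r .
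\]
The prefix probabilities of $q_r$ can be computed in polynomial time. Taking the prompt to be the description of $(q,p^*,r)$, with $r$ uniform, gives a conditional autoregressive model.

Suppose that $\cE$ holds and $Z_{p^*}\le L'Z_a$, so that $Z_{p^*}\le LL'Z_q$. Both modifications leave $K_j$ unchanged. For nonexceptional $r$, formula~\eqref{eq:bayes} therefore gives
\[
F_{q_r}-F_q=\frac{\beta\sum_vW(v)(1+\chi_v(r))(\bar f(v)-F_q)}{(1-\beta)Z_q+\beta Z_{p^*_r}},
\]
where $v$ runs over the nodes of depth $j$ that survive in $p^*$. The numerator has norm at most $4\beta LL'Z_q$, and the denominator differs from $Z_q$ by at most $3\beta LL'Z_q\le Z_q/2$. Replacing the denominator with $Z_q$ changes the quotient by at most $24(\beta LL')^2$. By~\eqref{eq:E1}, \eqref{eq:E2} and the orthogonality of characters,
\begin{equation}
\label{eq:fourier}
\big|\EE_r[F_{q_r}(y)\chi_{x^{\le j}}(r)]\big|\ge\frac{\beta}{L^3}-24(\beta LL')^2-3\cdot2^{-w^2}\ge\frac{\beta}{2L^3}.
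\end{equation}

\paragraph{Using the network.}
By tractability, this model has a polynomial-size network $N$ whose error $\eps_0$ is any prescribed inverse polynomial. Our observation is drawn from $P_{p^*}$, whereas the error is measured under $P_{q_r}$. Where $Z_{p^*}\le LL'Z_q$, we have $Z_{p^*}\le2LL'Z_{q_r}$ for every $r$. Hence
\[
\EE\Big[\one\{Z_{p^*}\le LL'Z_q\}\,\EE_r|N(y,q_r)-F_{q_r}(y)|^2\Big]\le2LL'\eps_0^2 .
\]
Choose $\eps_0$ so that the quantity in square brackets is at most $(\beta/4L^3)^2$ outside an event of probability $1/(12L)$. By~\eqref{eq:fourier}, some coordinate of $r\mapsto N(y,q_r)$ then has a Fourier coefficient of size at least $\beta/(4L^3\sqrt D)$ at $\chi_{x^{\le j}}$. Run the Goldreich--Levin algorithm on every coordinate, with total failure probability $1/(12L)$. Return the nodes found, together with one arbitrary node.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lwe}}
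\label{app:lwe}

\begin{proof}
Suppose that the scheme is tractable. Let $\omega$ consist of the profile, the description of $q$, the matrix $U$, and all matrices and offsets of layers $1,\dots,j$ except $e^\circ$. The description of $p^u$ is a function of $(\omega,u)$.

\paragraph{The circuit and the adversary.}
Given $(y,\omega,e^\circ)$, define a randomized circuit $\phi$ as follows. On input $u$, it runs the decoder of Lemma~\ref{lem:decode} for $p^u$, picks a random node $v'$ from the list, and returns $V(v')^{\le i+1}+e^\circ$. Its size is polynomial in $d$, and hence at most $\lambda^{c'}$ for some constant $c'$. No hash function has been used so far. Let $H$ be the family that Assumption~\ref{as:small} provides for this $c'$.

Given the same data, the adversary acts as follows. On input $\kappa$, it runs the decoder for $p^H$, picks a random node $v$ from the list, and returns $u=Uv^{\le i}$. It has polynomial size. Let $\ell$ be a polynomial such that each of the two random choices selects any given member of its list with probability at least $1/\ell$.

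\paragraph{Success on a planted observation.}
Draw $x\sim p^H$ and draw $y$ from the kernel. After averaging over $e^\circ$ and $\kappa$, the law of $x$ given $\omega$ is uniform on the solutions of the other $K_j-\lambda$ constraints. The same law arises if $u$ is uniform and $x\sim p^u$, and in that case $u=Ux^{\le i}$. Thus $(\omega,Ux^{\le i},x,y)$ has exactly the law for which the decoder for $p^u$ was designed.

Lemma~\ref{lem:decode} therefore applies to both decoders in this one experiment. With probability at least $1/L-2/(4L)$, we have $Z_{p^H}\le L'Z_a$ and both lists contain $x^{\le j}$, where the list for $p^u$ is computed at $u=Ux^{\le i}$. If both random choices select $x^{\le j}$, then the output $u$ of the adversary satisfies
\[
\phi(u)=Vx^{\le i+1}+e^\circ=H_\kappa(u).
\]
It follows that
\[
\Pr\big(H_\kappa(u)=\phi(u),\ Z_{p^H}\le L'Z_a\big)\ge\frac{1}{2L\ell^2}.
\]

\paragraph{Making the observation independent of the key.}
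The last event is determined by $(y,\omega,e^\circ,\kappa)$ and the coins of the two circuits. On this event, the density of $P_{p^H}$ with respect to $P_{p_a}$ is at most $L'$. If we draw $y$ from $P_{p_a}$ instead, the adversary therefore still succeeds with probability at least $(2LL'\ell^2)^{-1}$.

Now $\kappa$ is independent of $(y,\omega,e^\circ)$ and of the coins. Fix these at values that maximize the probability of success. We obtain a deterministic circuit $\phi$ of size at most $\lambda^{c'}$ and an adversary that solves $H_\kappa(u)=\phi(u)$ with noticeable probability. This contradicts Assumption~\ref{as:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\label{app:sparse}

\begin{proof}
Take the family of Assumption~\ref{as:sparse} on strings of length $d$, with independent keys $\kappa_1,\dots,\kappa_n$. In~\eqref{eq:layer}, let $h_l(x^{<l})$ be the first $k_l$ bits of $H_{\kappa_l}(x^{<l})$, with the input padded by zeros. The prompt consists of the profile and the layers. This model does not depend on the scheme.

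Suppose that a polynomial-size network $N$ satisfies $\EE|N-F|^2\le\eps^2/(4T+4)$ for infinitely many $d$. We work with these $d$. The constant $\Delta$ is again chosen near the end.

\paragraph{The network correlates with deep layers.}
Let $\hat F_a$ be the conditional mean of $f$ given $\cG_{a+\Delta}$ and the event that $x$ is $a$-calm, or zero if that event is null. Let $J_a$ indicate that $a$ is a jump and $x$ is $a$-calm. Let $\bar J_a\le J_a$ indicate that $a$ is a jump and every string in the support of $p$ is $a$-calm. We claim that
\begin{equation}
\label{eq:allcalm}
\PP(J_a\ne\bar J_a)\le n/B^4 .
\end{equation}
Condition on $\cG_a$ and on an $a$-calm $x$. A string that is not $a$-calm has a shortest prefix $v$ violating~\eqref{eq:calm}, and $v$ is not a prefix of $x$. We need only consider those $v$ for which $v^{\le a}$ survives. Let $i$ be the larger of $a$ and the depth of the longest common prefix of $v$ and $x$. By Lemma~\ref{lem:pairs}(c), $v$ survives with probability at most $2^{K_i}\mu(v)/W(v)$. Here $W(v)>B^4Z_a$ if $i=a$, and $W(v)>B^4W_i$ if $i>a$. No such $v$ extends another, so for each $i$ these probabilities sum to at most $B^{-4}$. This proves~\eqref{eq:allcalm}.

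The variables $\bar J_a$, $N$ and $\hat F_a$ are $\cG_n$-measurable, and $\EE[f\mid\cG_n]=F$. Hence
\[
\sum_a\EE\big[\bar J_a\langle N-\hat F_a,f-\hat F_a\rangle\big]\ge\frac12\sum_a\EE\big[\bar J_a\big(|F-\hat F_a|^2-|F-N|^2\big)\big].
\]
By Lemma~\ref{lem:regular} and~\eqref{eq:allcalm}, outside an event of probability $2\zeta$ we have $\bar J_\tau=1$ and $\sum_a\bar J_a\le T+1$. Proposition~\ref{prop:lazy} shows that the right side is at least $\eps^2/4-\eps^2/8-O(n\zeta)$. Replacing $\bar J_a$ with $J_a$ on the left costs $O(n^2/B^4)$. Both error terms are $o(\eps^2)$. The vector $\xi=J_a(f-\hat F_a)$ has mean zero given $\cG_{a+\Delta}$, and so is uncorrelated with $\hat F_a$. For some $a$, therefore,
\begin{equation}
\label{eq:corr}
\EE\langle N,\xi\rangle\ge\eps^2/(10d).
\end{equation}
In particular $a+\Delta<n$.

\paragraph{The network finds a prefix.}
Order the constraints by layer and then by row. For $K_{a+\Delta}\le k\le K_n$, let $\PP^{(k)}$ be obtained from $\PP$ by redrawing uniformly the offsets of all constraints after the first $k$. This changes the prompt but not $\xi$. For $k=K_{a+\Delta}$, the variables $N$ and $\xi$ are independent given $\cG_{a+\Delta}$, so the expectation in~\eqref{eq:corr} vanishes. Moreover, $\PP^{(k+1)}$ has density $1+\sigma$ with respect to $\PP^{(k)}$, where $\sigma=1$ if $x$ satisfies constraint $k+1$ and $\sigma=-1$ otherwise. Since $K_n\le d$, some $k$ satisfies
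\[
\EE^{(k)}[\sigma\langle N,\xi\rangle]\ge\eps^2/(10d^2).
\]
Let $j>a+\Delta$ be the layer of constraint $k+1$, and let $r\in\FF_2^{jm+1}$ consist of its row and its offset. Given all other variables, $r$ is within $2^{-w^2}$ of uniform in total variation. Also $\sigma=\pm\chi_{x^{\le j}}(r)$, with a sign that does not depend on $r$.

It follows that, with probability at least $\eps^2/(60d^2)$, the string $x$ is $a$-calm and $N$, as a function of $r$, has a Fourier coefficient of norm at least $\eps^2/(60d^2)$ at $\chi_{x^{\le j}}$. Apply the Goldreich--Levin algorithm to each coordinate and select a random node $v$ of depth $j$ from the results. This is a polynomial-size computation from the prompt, and
\[
\PP^{(k)}(v=x^{\le j},\ x\text{ is $a$-calm})\ge\varrho
\]
for a noticeable $\varrho$ that does not depend on $\Delta$.

\paragraph{The prefix violates correlation intractability.}
Apply Lemma~\ref{lem:ties} with a constant $T'$ in place of $T$. Choose $T'$ and $\Delta$ so that each exceptional event has probability at most $\varrho/4$, and put $L=\max(B^{4T'},4/\varrho)$. Let $\mathcal S$ be the set of nodes $v$ of depth $j$ such that $W(v)\le LZ_a$ and $W(v^{\le i})\le2^{-\lambda}Z_a$ for some $i\in[j-\Delta,j)$. The pair $(x,\cG_a)$ has the same law under $\PP^{(k)}$ as under $\PP$, so $\PP^{(k)}(v=x^{\le j}\in\mathcal S)\ge\varrho/2$. By Bayes' rule, this probability equals
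\[
\EE_a\Big[\frac{2^k\mu(v)}{Z_a}\,\one\{v\in\mathcal S,\ v\text{ satisfies the first $k$ constraints}\}\Big].
\]
The ratio is at most $L$ on $\mathcal S$, and its values below $1/L$ contribute at most $\varrho/4$. With $\PP_a$-probability at least $\varrho/(4L)$, therefore, $v$ satisfies the first $k$ constraints and
\[
2^k\mu(v)\ge\frac{2^\lambda}{L}\,W(v^{\le i})\qquad\text{for some }i\in[j-\Delta,j).
\]
Put $k'_l=k_l$ for $l<j$ and $k'_j=k-K_{j-1}$. The quotient $2^k\mu(v)/W(v^{\le i})$ is the product of the factors $2^{k'_l}\mu(v^l\mid v^{<l})$ over $i<l\le j$. There are at most $\Delta$ factors, so one of them is at least $2^{\lambda/(2\Delta)}$. Fix an $l>a$ for which this happens with noticeable probability.

Under $\PP_a$, the key $\kappa_l$ is independent of $y$, the rest of the prompt and the coins. Fix all of these at values that preserve that probability. Let $\mathcal R$ consist of the pairs $(u,u')$ such that $u$ is a padded node of depth $l-1$ with $\mu(u)>0$, and some block $z$ satisfies
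\[
2^{k'_l}\mu(z\mid u)\ge2^{\lambda/(2\Delta)},\qquad A_l(u,z)+e_l\text{ and $u'$ agree in their first $k'_l$ bits}.
\]
For each $u$, at most $2^{k'_l-\lambda/(2\Delta)}$ blocks satisfy the first condition. Each section of $\mathcal R$ thus has density at most $2^{-\lambda/(2\Delta)}$, which is negligible. The circuit that maps $\kappa_l$ to $u=v^{<l}$ achieves $(u,H_{\kappa_l}(u))\in\mathcal R$ with noticeable probability. This contradicts Assumption~\ref{as:sparse}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
In this proof, superscripts index single coordinates. For (a), let $x_0$ be standard Gaussian and move coordinate $i$ linearly from $x_0^i$ to $x^i$ during $[(i-1)/d,i/d]$. Draw $t$ uniformly from the left endpoints of these intervals, and take the right derivative as the label. At $t=(i-1)/d$, the only nonzero coordinate of the velocity is
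\[
b^i=d\,\big(p(x^i=1\mid x^{<i})-x_0^i\big).
\]
It is computed from two prefix probabilities, so the scheme is tractable. The sampler draws bit $i$ with probability $x_0^i+\hat b^i/d$, clipped to $[0,1]$. Coupling it with the exact autoregressive sampler bounds the total variation error by $d^{-1}\sum_i\EE|\hat b^i-b^i|\le\|\hat b-b\|_p$, where term $i$ is evaluated at $t=(i-1)/d$.

For (b), let $G_\pi(x_0)$ be the output of the autoregressive sampler driven by the Gaussian vector $x_0$, and set $x_t=(1-t)x_0+tG_\pi(x_0)$. Then $b(0,x)=G_\pi(x)-x$, which a polynomial-size network computes with negligible error. Rounding $x_0+\hat b(0,x_0)$ returns $G_\pi(x_0)$ unless $|\hat b-b|\ge1/2$, and this has probability at most $4\eps^2$.
\end{proof}

\end{document}
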